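# Optimal Proximity Operators for Box-Norms and Permutahedral Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

McDonald, Pontil and Stamos computed the box-norm on $\mathbb R^d$ and the proximity operator of its square in $O(d\log d)$ time. We determine the complexity of these problems for every norm given by an infimum of quadratics over a permutahedron. If the distinct entries of the generating vector occur $d_1,\dots,d_m$ times, the complexity is $\Theta\big(\sum_j d_j\log(2d/d_j)\big)$. The same deterministic bound holds for the proximity operator of the unsquared norm and for the projection onto its ball, up to solving one explicit scalar equation. For the box-norm and the $k$-support norm all four problems therefore take $O(d)$ time in the worst case, with an equation of degree at most six and four, respectively. The method also gives an optimal exact projection onto the ordered weighted $\ell_1$ ball.

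## 1. Introduction

The box-norm of McDonald, Pontil and Stamos (2015) is defined by
$$\|w\|_{\rm box}^2=\inf\Big\{\sum_{i=1}^d \frac{w_i^2}{\theta_i}:\ a\le\theta_i\le b,\ \sum_{i=1}^d\theta_i\le c\Big\}.$$
It includes the $k$-support norm of Argyriou et al. (2012) as a limiting case. The main computational theorem of McDonald et al. evaluates the norm and the proximity operator of its square in $O(d\log d)$ time, by sorting.

We strengthen this theorem in three ways. We allow any permutahedron as the parameter set. We treat the unsquared penalty and the norm constraint, for which the effective regularization parameter is unknown and must be found together with the solution. Finally, we replace $d\log d$ by a bound which is optimal for each individual norm in the family.

### 1.1 Related Work

For the squared $k$-support norm, Beck and Refael (2022) obtained expected time $O(d)$. The breakpoint equation of McDonald et al. is of continuous knapsack type, so the median search of Brucker (1984) solves it in deterministic linear time. We therefore claim no novelty for linear time in the case of the *squared* box-norm.

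For the unsquared $k$-support norm, Chatterjee et al. (2014) compute the proximity operator in $O(d\log d)$ time. Grussler and Giselsson (2018) treat this operator and the epigraph projection by a nested binary search on sorted data. We know of no earlier linear bound for the unsquared operator or for the projection onto the ball.

Lim and Wright (2016) compute several Bregman projections onto a permutahedron with $m$ distinct entries in $O(d\log m)$ time. Our problem with a given parameter has the same structure, so we regard that bound as known for it. Davis (2015) projects onto the ordered weighted $\ell_1$ ball in $O(d\log d)$ time using nested partitions, and suggests that this is optimal. The special case of a top-$k$ sum has a linear time algorithm for sorted input (Roth and Cui, 2023) and an algorithm which avoids sorting (Pan and Yan, 2025).

Our formula for the operator follows the classical description of dual Lorentz norms by concave majorants (Halperin, 1953). The algorithm uses multiple selection (Dobkin and Munro, 1981), bridge finding (Kirkpatrick and Seidel, 1986) and prune-and-search (Megiddo, 1984; Zemel, 1984). Its outer loop tests a weighted median, as in the recent linear time projection onto the $\ell_{1,\infty}$ ball by Condat (2026). There each row supplies a candidate independently. Here a group of coordinates can absorb its neighbors in a cascade, and the main new step is to find a good test value despite this (Lemma 8 and Proposition 9).

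### 1.2 Contributions

Let $E=\sum_{j}d_j\log(2d/d_j)$.

- We compute the norm and the proximity operator of its square in $O(E)$ time. In the same time we reduce the unsquared proximity operator and the ball projection to a scalar equation. Accuracy $\varepsilon$ then costs $O(E+m\log\log(1/\varepsilon))$ in total, with no dependence on conditioning (Theorem 11).
- For the box-norm and the $k$-support norm, all four problems take worst-case linear time (Corollary 13).
- We prove an $\Omega(E)$ lower bound for each of the four problems and every norm in the family (Theorem 14).
- We show that projection onto the ordered weighted $\ell_1$ ball has complexity $\Theta(E)$ (Theorem 15).

### 1.3 Notation

We write $\mathbb N_d=\{1,\dots,d\}$, $t_+=\max(t,0)$ and $\log=\log_2$, and $\mathbf 1$ is the vector of ones. The vector $|w|^\downarrow$ lists the magnitudes of $w$ in nonincreasing order, with ties broken by index. For convex $h$, the point ${\rm prox}_h(w)$ minimizes $\frac12\|x-w\|_2^2+h(x)$.

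Time is counted in the real number model, in which arithmetic operations, square roots and comparisons have unit cost. Selection and weighted medians take deterministic linear time (Blum et al., 1973).

### 1.4 Organization

Section 2 defines the norms and Section 3 describes their proximity operators. Section 4 contains the algorithm and Section 5 the lower bound. Section 6 treats related norms and Section 7 concludes. Two auxiliary lemmas are proved in the appendix.

## 2. Preliminaries

Throughout, $\gamma$ is a given vector with $\gamma_1\ge\dots\ge\gamma_d\ge0$ and $\gamma_1>0$. Its permutahedron $\Theta_\gamma$ is the convex hull of its permutations.

**Definition 1.** The *permutahedral norm* generated by $\gamma$ is given by
$$\|w\|^2=\inf\Big\{\sum_{i=1}^d \frac{w_i^2}{\theta_i}:\ \theta\in\Theta_\gamma,\ \theta>0\Big\}.$$

By McDonald et al. (2015, Section 2) this is a norm, and its dual is
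$$\|u\|_*^2=\max_{\theta\in\Theta_\gamma}\sum_{i=1}^d\theta_iu_i^2=\sum_{i=1}^d\gamma_i\big(|u|_i^\downarrow\big)^2.\tag{1}$$
For $a<b$, their formula for the dual box-norm is (1) with
$$\gamma=(\underbrace{b,\dots,b}_{k},\ a+(\rho-k)(b-a),\ a,\dots,a),\qquad \rho=\frac{c-da}{b-a},\quad k=\lfloor\rho\rfloor .$$
The $k$-support norm corresponds to $k$ ones followed by zeros.

The *levels* $I_1,\dots,I_m$ are the maximal intervals of $\mathbb N_d$ on which $\gamma$ is constant. We put $d_j=|I_j|$ and
$$E=\sum_{j=1}^m d_j\log\frac{2d}{d_j}.\tag{2}$$
Concavity of $t\mapsto t\log(2d/t)$ gives
$$\max\{d,\ m\log 2d\}\le E\le d\log 2m.\tag{3}$$
Every box-norm has $m\le3$, and hence $E=O(d)$. The upper bound in (3) can be loose: if $\gamma$ has about $d/\log d$ distinct entries followed by a constant tail, then $E=O(d)$, while $d\log m$ is of order $d\log d$.

## 3. The Blocks of the Proximity Operator

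Fix $w\ne0$ and let $z=|w|^\downarrow$. The sorted order is used only in the analysis. For $\lambda>0$ let
$$x(\lambda)={\rm prox}_{\frac\lambda2\|\cdot\|^2}(w),\qquad \varphi(\lambda)=\|x(\lambda)\|^2.$$
For nonempty $B\subseteq\mathbb N_d$, let $\bar z_B$ and $\bar\gamma_B$ be the means of $z$ and $\gamma$ over $B$, and let $v_\lambda(B)=\bar z_B/(\bar\gamma_B+\lambda)$. The algorithm will merge some indices and set others aside, so we work with the following objects.

**Definition 2.** An *atom* is an interval of $\mathbb N_d$ which is a singleton or meets at least two levels. In the latter case it is *compound*. A *chain* $C=(A_1,\dots,A_N)$ is an increasing sequence of disjoint atoms, and a *piece* of $C$ is a run of consecutive atoms. The chain is divided into *bags*: the singleton atoms of one level form a bag, and each compound atom is a bag by itself.

Each bag is a piece. The mean $\bar\gamma_A$ is constant within a bag and strictly decreases from one bag to the next. A chain has at most $m-1$ compound atoms, and at most two of them meet any given level. The *full chain* is $(\{1\},\dots,\{d\})$.

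### 3.1 Properties of the Blocks

We call $r=0,\dots,N$ the *gaps* of $C$. Let $n_r$, $\Gamma_r$ and $Z_r$ be the sums of $1$, $\gamma_i$ and $z_i$ over $A_1\cup\dots\cup A_r$, and consider the points
$$\pi_r=(\Gamma_r+\lambda n_r,\ Z_r),\qquad r=0,\dots,N.$$
A gap $r$ is a *cut* at $\lambda$ if $\pi_r$ lies on the least concave majorant of these points. The union of the atoms between consecutive cuts is a *block*. An atom is *free* if it is a block by itself.

For $p<r<q$, put $L=A_{p+1}\cup\dots\cup A_r$ and $R=A_{r+1}\cup\dots\cup A_q$. The chords $\pi_p\pi_r$ and $\pi_r\pi_q$ have slopes $v_\lambda(L)$ and $v_\lambda(R)$, whose difference has the sign of
$$D_\lambda(p,r,q)=\bar z_L(\bar\gamma_R+\lambda)-\bar z_R(\bar\gamma_L+\lambda).\tag{4}$$
Thus $r$ is a cut if and only if $D_\lambda(p,r,q)\ge0$ for all $p<r<q$.

**Lemma 3.** *Let $C$ be a chain.*

1. *A cut at $\lambda$ is a cut at every larger parameter. Each atom has a release time $t_C(A)\in[0,\infty]$ such that it is free at $\lambda>0$ exactly when $\lambda\ge t_C(A)$.*
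2. *A division of $C$ into pieces is its division into blocks if and only if $v_\lambda$ is nonincreasing along the pieces, and $D_\lambda(p,r,q)<0$ whenever $p,q$ are the ends of a piece and $p<r<q$.*
3. *Let $X$ be a piece, regarded as a chain. Every gap of $X$ which is a cut of $C$ is a cut of $X$. If both ends of $X$ are cuts of $C$, the converse holds.*
4. *A block containing two or more atoms meets at least two levels. Hence the free atoms of a bag are consecutive, and in a chain with one bag all atoms are free.*

**Proof.** The function (4) is affine in $\lambda$ with slope $\bar z_L-\bar z_R\ge0$, which gives part 1. The conditions of part 2 say that the polygon through the ends of the pieces is concave and that all other points lie strictly below it.

In part 3, a cut of $X$ has to satisfy only some of the inequalities required in $C$. If the ends of $X$ are cuts of $C$, the two majorants agree between them, up to translation.

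If $\gamma$ is constant on $L\cup R$, then (4) is nonnegative. By part 2 this proves the first claim of part 4. Any block between two free atoms of a bag lies in one level and is therefore a single atom. The same reasoning applies to a chain with one bag. ∎

The blocks change only finitely often, so we may speak of the blocks at $\lambda+$ and $\lambda-$, including $0+$ and $\infty-$. Let $P(\lambda)$ be the set of blocks of the full chain. By part 4 its members are atoms.

**Proposition 4.** *Up to the permutation and signs which turn $w$ into $z$,*
$$x_i(\lambda)=z_i-\lambda v_\lambda(B)\quad\text{for } i\in B\in P(\lambda),\qquad \varphi(\lambda)=\sum_{B\in P(\lambda)}|B|\,\bar\gamma_B\,v_\lambda(B)^2.\tag{5}$$
*Moreover, $\|w-x(\lambda)\|_*^2=\lambda^2\varphi(\lambda)$ and $\|x(\lambda)\|_\infty\le\gamma_1\|w\|_\infty/\lambda$.*

**Proof.** By symmetry assume $w=z$. For $i\in B$ put $u_i=v_\lambda(B)$. Let $\theta_i=z_i/u_i-\lambda$ if $u_i>0$, and $\theta_i=\gamma_i$ otherwise. In both cases $z_i=(\theta_i+\lambda)u_i$.

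On each block $\theta$ is nonincreasing and has the same sum as $\gamma$. An initial segment $L$ of $B$ has $v_\lambda(L)\le v_\lambda(B)$, so $\sum_L\theta_i\le\sum_L\gamma_i$. Thus $\gamma$ majorizes $\theta$ on each block, and Rado's theorem gives $\theta\in\Theta_\gamma$ (see Marshall and Olkin, 1979).

Since $u$ is nonnegative, nonincreasing and constant on blocks, $\sum\theta_iu_i^2=\sum\gamma_iu_i^2=\|u\|_*^2$. By (1), the vector $x=(\theta_iu_i)_i$ is a subgradient of $\frac12\|\cdot\|_*^2$ at $u$. Hence $u$ is a subgradient of $\frac12\|\cdot\|^2$ at $x$, and $\|x\|=\|u\|_*$. As $z-x=\lambda u$, we conclude that $x=x(\lambda)$. Finally, $0\le x_i\le\gamma_1z_i/\lambda$. ∎

Collect the singleton blocks of each level in (5) and omit the zero terms. On any interval where $P(\lambda)$ is constant, this gives
$$\varphi(\lambda)=\sum_{l=1}^{J}\frac{c_l}{(e_l+\lambda)^2},\qquad c_l,e_l>0,\quad 1\le J\le2m-1.\tag{6}$$
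The map $x(\lambda)$ is continuous, by strong convexity of its objective. Comparing the objective at $x(\lambda)$ and at $w$ gives $\|x(\lambda)\|\le\|w\|$. Proposition 4 then shows that $x(0+)=w$ and $x(\infty-)=0$. By (6), $\varphi$ decreases strictly from $\|w\|^2$ to $0$, and $\lambda^2\varphi(\lambda)$ increases strictly from $0$ to $\|w\|_*^2$.

### 3.2 Geometry of the Blocks

For a chain $C$ and $(s,y)\in\mathbb R^2$, define
$$f_r(s,y)=Z_r-s\Gamma_r-yn_r,\qquad F=\max_{0\le r\le N}f_r,$$
and let $S(s,y)$ be the set of maximizing gaps. The increments of $f_r$ are nonincreasing within a bag. If $r(\beta)$ is the gap preceding the bag $\beta$, it follows that
$$F(s,y)=\max_\beta\Big\{f_{r(\beta)}(s,y)+\sum_{A\in\beta}|A|\,(\bar z_A-s\bar\gamma_A-y)_+\Big\}.\tag{7}$$
This formula does not involve the order within a bag. The next lemma shows that a single pair $(s,y)$ gives information at all values of $\lambda$.

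**Lemma 5.** *Let $S=S(s,y)$, and suppose that the atoms between $\min S$ and $\max S$ meet at least two bags. Then $s\ge0$. Put $\sigma=\inf\{\lambda>0:s\lambda\ge y\}\in[0,\infty]$. At every positive $\lambda\ge\sigma$, all gaps in $S$ are cuts. At every positive $\lambda<\sigma$, no gap strictly between $\min S$ and $\max S$ is a cut.*

**Proof.** For $p<r<q$ we have
$$\bar z_L=y+s\bar\gamma_L+\frac{f_r-f_p}{|L|},\qquad \bar z_R=y+s\bar\gamma_R-\frac{f_r-f_q}{|R|}.$$
Substitution in (4) yields
$$D_\lambda(p,r,q)=(\bar\gamma_L-\bar\gamma_R)(s\lambda-y)+\frac{\bar\gamma_R+\lambda}{|L|}(f_r-f_p)+\frac{\bar\gamma_L+\lambda}{|R|}(f_r-f_q).\tag{8}$$
If $r\in S$ and $s\lambda\ge y$, all three terms are nonnegative, so $r$ is a cut.

Now take $p=\min S$, $q=\max S$ and any gap $r$ between them. By hypothesis $\bar\gamma_L>\bar\gamma_R$. Since $0\le\bar z_L-\bar z_R\le s(\bar\gamma_L-\bar\gamma_R)$, we get $s\ge0$. Thus $\lambda\ge\sigma$ is equivalent to $s\lambda\ge y$. If $s\lambda<y$, the first term of (8) is negative and the others are nonpositive, so $r$ is not a cut. ∎

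## 4. Computation of the Norm and the Proximity Operators

We store a chain as an ordered list of unordered bags. Each atom carries its size, its sums of $z$ and $\gamma$, and a linked list of its coordinates. By selection, a chain with $N$ atoms can be split at any gap in $O(N)$ time. The set $S(s,y)$ also takes $O(N)$ time: evaluate (7), and count the positive and zero increments in each maximizing bag.

To account for the running time, we assign the weights
$$\omega_i=\lceil\log(3d/d_j)\rceil\quad(i\in I_j),\qquad \omega(A)=\min_{i\in A}\omega_i,\qquad W(C)=\sum_{A\in C}\omega(A).$$
All weights are at least one, the atoms of a bag have equal weight, and the full chain has weight at most $3E$.

### 4.1 Blocks for a Given Parameter

**Lemma 6.** *Consider a recursion which starts from $C$ and stops at pieces with one bag, called leaves. Suppose that every other piece $X$ is replaced by disjoint subpieces, each of which is a leaf or has weight at most $\frac{19}{20}W(X)$. If each piece costs time linear in its number of atoms, then the total time is $O(W(C))$.*

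**Proof.** Write $W=W(C)$, and let the bag $\beta$ have $N_\beta$ atoms. The leaves are disjoint and cost $O(N)$.

The other pieces at depth $h$ are disjoint and have at most $(19/20)^hW$ atoms each. Such a piece can meet $\beta$ only if it contains the first or last atom of $\beta$. Hence $\beta$ contributes at most $\min\{N_\beta,2(19/20)^hW\}$ atoms to them. Summing over $h$, the cost is at most a constant times
$$\sum_\beta N_\beta\log\frac{2W}{N_\beta}=N\log\frac{2W}{N}+\sum_\beta N_\beta\log\frac N{N_\beta}.$$
The first term on the right is at most $2W$. Let $\omega_\beta$ be the weight of an atom of $\beta$. Each level meets at most three bags, so $\sum_\beta2^{-\omega_\beta}\le1$. By Gibbs' inequality the second term is at most $\sum_\beta N_\beta\omega_\beta=W$. ∎

In particular, the full chain can be built from the unsorted vector $w$ in $O(E)$ time. We select the coordinate whose rank is the weighted median, and recurse on the two sides until each lies in one level.

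**Proposition 7.** *The blocks of a chain $C$ at a given $\lambda$, $\lambda+$ or $\lambda-$ can be computed in $O(W(C))$ time.*

**Proof.** If there is one bag, all atoms are free. Otherwise choose an atom $A_i$ with at most half of the weight on either side, and minimize
$$G(s)=\big(F-\tfrac12f_{i-1}-\tfrac12f_i\big)(s,\lambda s).$$
The affine function of index $r$ in this maximum has positive slope for $r\le i-1$ and negative slope for $r\ge i$. Hence $G$ is coercive, and by (7) and Lemma 16 in the appendix we find a minimizer $s$ in $O(N)$ time.

At a minimizer, $S=S(s,\lambda s)$ contains gaps of both kinds. Let $p$ be its largest element below $i$, and $q$ its smallest element at least $i$. The line through $\pi_p$ and $\pi_q$ supports all the points from above, and the intermediate points lie strictly below it. Thus $p$ and $q$ are consecutive cuts. We output their block and recurse on both sides, which is valid by Lemma 3(3). Lemma 6 bounds the time.

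All coefficients are affine in $\lambda$, so the cases $\lambda\pm$ follow from the one-sided runs described in the appendix. ∎

### 4.2 Searching for the Parameter

To locate an unknown parameter, we would like to test a median of the release times. We obtain an approximate median without computing these times. The main step is the following lemma.

**Lemma 8.** *Let $X$ be a chain with $N$ atoms, weight $W$ and at least two bags. In $O(N)$ time we can find $\sigma(X)\in[0,\infty]$ and one or two gaps such that:*

1. *these gaps are cuts of $X$ at every positive $\lambda\ge\sigma(X)$;*
2. *they divide $X$ into pieces, each of which is a single atom or has weight at most $19W/20$;*
3. *the atoms with $t_X(A)\ge\sigma(X)$ have total weight at least $W/20$.*

**Proof.** *Case 1: some bag has weight at least $W/10$.* Let $A=A_i$ be its median atom. We take the gaps $i-1$ and $i$, and $\sigma(X)=t_X(A)$. Claims 1 and 2 are immediate. By Lemma 3(4), the bag cannot have atoms with smaller release time on both sides of $A$. This proves claim 3.

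It remains to compute $t_X(A)$. Let
$$G(s)=(F-f_i)(s,\ \bar z_A-s\bar\gamma_A).$$
This function is convex and nonnegative, and $G(0)=0$ because $z$ is nonincreasing. Since there is another bag, $f_0-f_i$ or $f_N-f_i$ has positive slope along this line. Hence $G$ has a largest minimizer $s_0\ge0$, which Lemma 16 finds in $O(N)$ time.

The atom $A$ is free at $\lambda$ exactly when the line through $\pi_{i-1}$ and $\pi_i$ supports all the points from above. Its slope $v=v_\lambda(A)\ge0$ satisfies $\lambda v=\bar z_A-v\bar\gamma_A$. The condition is therefore $G(v)=0$, that is, $v\le s_0$. We obtain
$$t_X(A)=\inf\{\lambda>0:\ \bar z_A\le s_0(\bar\gamma_A+\lambda)\}.$$

*Case 2: every bag has weight less than $W/10$.* For $j=1,\dots,4$, let $\alpha_j$ be the first gap between bags at which the accumulated weight is at least $jW/5$. That weight is less than $jW/5+W/10$. Each stretch from $\alpha_j$ to $\alpha_{j+1}$ therefore has weight greater than $W/10$ and contains at least two bags.

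The points $Q_r=(n_r,\Gamma_r)$ form a concave polygonal line with a strict corner between any two bags. Thus $Q_{\alpha_1},\dots,Q_{\alpha_4}$ are the vertices of a convex quadrilateral, whose diagonals cross at an interior point $o$. The function
$$G(s,y)=F(s,y)+\langle(y,s),o\rangle=\max_r\big\{Z_r-\langle(y,s),Q_r-o\rangle\big\}$$
is coercive. By (7) and Lemma 16 we find a minimizer $(s,y)$ in $O(N)$ time. With $S=S(s,y)$, optimality means that
$$o\in{\rm conv}\{Q_r:r\in S\}.$$

The point $Q_r$ is strictly above the line $Q_{\alpha_1}Q_{\alpha_3}$ if $\alpha_1<r<\alpha_3$, and strictly below it if $r\notin[\alpha_1,\alpha_3]$. Since $o$ lies on this line, $S$ meets $[\alpha_1,\alpha_3]$ and is not contained in $(\alpha_1,\alpha_3)$. The same holds for $\alpha_2,\alpha_4$. In particular, $p=\min S\le\alpha_3$ and $q=\max S\ge\alpha_2$. There are three possibilities.

- If $p\le\alpha_1$, then $[p,q]\supseteq[\alpha_1,\alpha_2]$.
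- If $q\ge\alpha_4$, then $[p,q]\supseteq[\alpha_3,\alpha_4]$.
- Otherwise the two non-containments force $q\ge\alpha_3$ and $p\le\alpha_2$, so $[p,q]\supseteq[\alpha_2,\alpha_3]$.

In each case the atoms between $p$ and $q$ have weight greater than $W/10$ and meet at least two bags. Take $\sigma(X)$ from Lemma 5 and any gap in $S\cap[\alpha_1,\alpha_3]$. That lemma gives claims 1 and 3. Each side of the chosen gap has weight at most $4W/5$, which gives claim 2. ∎

**Proposition 9.** *Let $C$ have at least two bags. In $O(W(C))$ time we can find $\sigma\in[0,\infty]$ such that the atoms with $t_C(A)\le\sigma$ have weight at least $W(C)/2$, and those with $t_C(A)\ge\sigma$ have weight at least $W(C)/40$.*

**Proof.** Split $C$ recursively by Lemma 8 until all pieces have one bag. Label each atom with the largest $\sigma(X)$ among the split pieces $X$ containing it. Let $\sigma$ be a weighted median of the labels. By Lemma 6 this takes $O(W(C))$ time.

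Suppose that $\lambda>0$ is at least the label of $A$. Descending the recursion, Lemma 8(1) and Lemma 3(3) show that the ends of every piece containing $A$ are cuts of $C$. The atom is free in its leaf, and hence in $C$. Thus $t_C(A)$ is at most the label of $A$, which proves the first claim.

Next consider the maximal split pieces $X$ with $\sigma(X)\ge\sigma$. They are disjoint, and they cover exactly the atoms with label at least $\sigma$, so their total weight is at least $W(C)/2$. By Lemma 3(3) and Lemma 8(3), at least a twentieth of the weight of each satisfies $t_C(A)\ge t_X(A)\ge\sigma(X)\ge\sigma$. ∎

> **Algorithm 1.** Search for an unknown parameter $\lambda^*$.
>
> 1. Let $C$ be the full chain, and set $\lambda_{\rm lo}=0$ and $\lambda_{\rm hi}=\infty$.
> 2. Replace $C$ by the chain of its blocks at $\lambda_{\rm hi}-$.
> 3. Remove the atoms which are free at $\lambda_{\rm lo}+$ and declare them *settled*. If $C$ is empty, stop.
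> 4. Compute $\sigma$ by Proposition 9, the blocks of $C$ at $\sigma$, and $\varphi(\sigma)$.
> 5. If $\sigma\le\lambda^*$, set $\lambda_{\rm lo}=\sigma$. Otherwise set $\lambda_{\rm hi}=\sigma$. Return to step 2.

**Theorem 10.** *Let $\lambda^*\in[0,\infty)$. Suppose that for every $\lambda>0$ the inequality $\lambda\le\lambda^*$ can be decided in constant time from $\lambda$ and $\varphi(\lambda)$. Then Algorithm 1 stops in $O(E)$ time with $\lambda_{\rm lo}\le\lambda^*<\lambda_{\rm hi}$, and the settled atoms form $P(\lambda)$ for every positive $\lambda\in[\lambda_{\rm lo},\lambda_{\rm hi})$.*

**Proof.** We claim that, for all $\lambda\in(\lambda_{\rm lo},\lambda_{\rm hi})$, the partition $P(\lambda)$ always consists of the settled atoms and the blocks of $C$. This holds initially and survives any shrinking of the interval. Step 2 deletes only gaps which are not cuts anywhere in the interval, so it leaves the blocks unchanged. The new members of $C$ belong to $P(\lambda_{\rm hi}-)$ and are therefore atoms. Step 3 removes atoms which are blocks throughout the interval, and by Lemma 3(2) the other blocks are unchanged. This proves the claim. Since $P(\lambda)=P(\lambda+)$ for $\lambda>0$, the output is correct.

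At step 4 every atom is free just below $\lambda_{\rm hi}$, and none is free just above $\lambda_{\rm lo}$. Hence $C$ has at least two bags and all release times lie in $(\lambda_{\rm lo},\lambda_{\rm hi})$. By Proposition 9, so does $\sigma$.

If $\lambda_{\rm lo}$ becomes $\sigma$, the next step 3 removes all atoms with $t_C(A)\le\sigma$, which at least halves the weight. If $\lambda_{\rm hi}$ becomes $\sigma$, the next step 2 merges all atoms with $t_C(A)\ge\sigma$ into groups of two or more. The weight of a union is the minimum of the weights of its parts, so it is at most half of their sum. In either case $W(C)$ is multiplied by at most $79/80$. There are thus $O(\log2d)$ rounds, and the calls to Propositions 7 and 9 cost $O(E)$ in total.

To evaluate (5), we keep a list of the settled compound atoms and, for each level, the sum of $z_i^2$ over its settled singletons. The settled atoms then cost $O(m)$ per round. By (3), this is $O(E)$ overall. ∎

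### 4.3 Proximity Operators and Projection

We can now prove the main result.

**Theorem 11.** *Let $w\in\mathbb R^d$ and $\lambda,\tau>0$. The following bounds are deterministic and hold in the worst case, with absolute constants.*

1. *The values $\|w\|$ and $\|w\|_*$ and the vector ${\rm prox}_{\frac\lambda2\|\cdot\|^2}(w)$ can be computed exactly in $O(E)$ time.*
2. *The projection of $w$ onto $\{x:\|x\|\le\tau\}$ is $w$ if $\|w\|\le\tau$, and ${\rm prox}_{\tau\|\cdot\|}(w)$ is $0$ if $\|w\|_*\le\tau$. Otherwise they equal $x(\lambda^*)$, where $\lambda^*$ is the unique positive root of, respectively,*
$$\varphi(\lambda)=\tau^2\qquad\text{or}\qquad\lambda^2\varphi(\lambda)=\tau^2.\tag{9}$$
*The partition $P(\lambda^*)$ and the corresponding coefficients in (6) can be computed exactly in $O(E)$ time.*
3. *For $0<\varepsilon\le1/4$, either vector in part 2 can be computed with error at most $\varepsilon\|w\|_\infty$ in every coordinate in $O(E+m\log\log(1/\varepsilon))$ time.*

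**Proof.** Assume $w\ne0$. Once the coordinates are distributed among the levels, (1) gives $\|w\|_*$. Propositions 4 and 7 give $x(\lambda)$. Theorem 10 with $\lambda^*=0$ gives (6) near zero, and then $\|w\|^2=\sum_lc_l/e_l^2$. This proves part 1.

The two trivial cases of part 2 are standard. Optimality of $x(\lambda)$ means that
$$w-x(\lambda)\in\lambda\sqrt{\varphi(\lambda)}\ \partial\|\cdot\|\big(x(\lambda)\big).$$
At a root of (9), this is the optimality condition of the corresponding problem. The strict monotonicity noted after (6) shows that the root exists and is unique. It also shows that $\lambda\le\lambda^*$ can be read from $\lambda$ and $\varphi(\lambda)$. Hence Theorem 10 applies.

For part 3, extend the computed formula (6) to all $\lambda>0$. The left side of (9) remains strictly monotone, so we can compare $\lambda^*$ with any number in $O(m)$ time. If $\lambda^*\ge\gamma_1/\varepsilon$, we return $0$, which is accurate enough by Proposition 4. If $\lambda^*\le\varepsilon\gamma_1/d$, we return $w$. Indeed, $\|\cdot\|_*\ge\sqrt{\gamma_1}\|\cdot\|_\infty$ and its dual inequality give
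$$\|w-x(\lambda^*)\|_\infty\le\frac{\lambda^*\|w\|}{\sqrt{\gamma_1}}\le\frac{\lambda^*\|w\|_1}{\gamma_1}\le\varepsilon\|w\|_\infty .$$

Otherwise $\lambda^*$ lies in an interval whose endpoints have ratio $d/\varepsilon^2$. The two equations have the form required by Lemma 17, in the variables $\lambda$ and $1/\lambda$ respectively. That lemma finds $\ln\lambda^*$ to within $\varepsilon$ in $O(m\log\log(d/\varepsilon))$ time, which by (3) is within the stated bound. For a fixed partition, each coordinate in (5) has derivative at most $\|w\|_\infty/4$ in magnitude with respect to $\ln\lambda$. The error bound follows. ∎

**Remark 12.** By Moreau's identity, the same bounds hold for the proximity operators of the dual norm and of its square, and for the projection onto the dual ball.

**Corollary 13.** *For every box-norm, the norm and the proximity operator of its square take $O(d)$ operations. The unsquared proximity operator and the ball projection take $O(d)$ operations and the extraction of one root of a polynomial of degree at most six. For the $k$-support norm the degree is at most four, so the root is given by radicals.*

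**Proof.** We have $E=O(d)$, and clearing denominators in (9) gives degree at most $2J$. If $m\le2$, then $J\le3$. If $m=3$, the middle level is a single index, which belongs to every compound block. The terms of (6) then come from the block containing that index and from the singletons of the two outer levels, so again $J\le3$. For the $k$-support norm $m\le2$ and the singletons of the zero level contribute nothing, so $J\le2$. ∎

## 5. Lower Bound

For fixed $\gamma$, an algorithm in our model unrolls into an algebraic computation tree, which we allow to use arbitrary real constants. Ben-Or (1983) proved that such a tree deciding membership in a subset of $\mathbb R^d$ with $M$ connected components has depth at least $\kappa_1\log M-\kappa_2d$, for absolute constants $\kappa_1,\kappa_2>0$.

**Theorem 14.** *For every $\gamma$ and $\lambda,\tau>0$ there is $\varepsilon_0>0$ with the following property. Suppose that an algorithm computes $\|w\|$, or ${\rm prox}_{\frac\lambda2\|\cdot\|^2}(w)$, or ${\rm prox}_{\tau\|\cdot\|}(w)$, or the projection onto the ball of radius $\tau$, with coordinatewise error at most $\varepsilon_0\|w\|_\infty$ for all $w$. Then its worst-case time is $\Omega(E)$, with an absolute constant.*

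**Proof.** Let $g=\sum_i\gamma_i$, let $V$ be the set of permutations of $\gamma$, and let
$$K=\{v\in\mathbb R^d:\ \langle v,\mathbf 1\rangle=g,\ \|v\|_2=\|\gamma\|_2\}.$$
Strict convexity of the Euclidean ball gives $K\cap\Theta_\gamma=V$. By (1), $\|\mathbf 1\|_*=\sqrt g$, and the subdifferential of $\frac12\|\cdot\|_*^2$ at $\mathbf 1$ is $\Theta_\gamma$. Hence every $v\in K$ has $\|v\|\ge\sqrt g$, and Fenchel's equality gives
$$v\in V\iff\mathbf 1\in\partial\big(\tfrac12\|\cdot\|^2\big)(v)\iff\|v\|=\sqrt g\iff\mathbf 1/\sqrt g\in\partial\|\cdot\|(v).$$
By the optimality conditions, in each row below the output equals the reference value exactly when $v\in V$.

| Problem | Input | Reference value |
|---|---|---|
| norm | $v$ | $\sqrt g$ |
| proximity operator of $\frac\lambda2\Vert\cdot\Vert^2$ | $v+\lambda\mathbf 1$ | $v$ |
| proximity operator of $\tau\Vert\cdot\Vert$ | $v+\tau\mathbf 1/\sqrt g$ | $v$ |
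| projection | $\tau v/\sqrt g+\mathbf 1$ | $\tau v/\sqrt g$ |

The $\ell_\infty$ distance between the exact output and the reference value is continuous on the compact set $K$, and it vanishes only on $V$. Choose disjoint open balls around the points of $V$, and $\eta>0$ such that this distance exceeds $2\eta$ on the rest of $K$. The inputs are bounded, so for small $\varepsilon_0$ the algorithm errs by at most $\eta$ on all of them.

Accept $v$ if $v\in K$ and the computed output is within $\eta$ of the reference value. If the algorithm takes time $T$, this test takes $T+O(d)$. The accepted set contains $V$ and lies in the union of the balls. It therefore has at least $|V|=d!/\prod_jd_j!$ components. Since $d!\ge(d/e)^d$ and $d_j!\le d_j^{d_j}$, we have $\log|V|\ge E-3d$. Ben-Or's theorem yields $T\ge\kappa_1E-O(d)$.

We also have $T\ge d$ for small $\varepsilon_0$. Otherwise some coordinate is not read on the input $0$, and the algorithm returns $0$ on that whole coordinate axis, where the exact output is not identically zero. The two bounds together give $T=\Omega(E)$. ∎

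## 6. Extensions

### 6.1 Ordered Weighted $\ell_1$ Norms

Let $\|w\|_{\rm owl}=\sum_i\gamma_i|w|_i^\downarrow$. Up to order and signs, its proximity operator with parameter $1/\lambda$ is the positive part of the nonincreasing isotonic regression of $z-\gamma/\lambda$ (Zeng and Figueiredo, 2014; Bogdan et al., 2015).

**Theorem 15.** *The projection onto $\{x:\|x\|_{\rm owl}\le\tau\}$ can be computed exactly in deterministic time $O(E)$. For every $\gamma$ and $\tau>0$, time $\Omega(E)$ is necessary.*

**Proof.** Assume $\|w\|_{\rm owl}>\tau$, and redefine
$$\pi_r=(n_r,\ Z_r-\Gamma_r/\lambda),\qquad v_\lambda(B)=\bar z_B-\bar\gamma_B/\lambda,\qquad D_\lambda=\lambda(\bar z_L-\bar z_R)-(\bar\gamma_L-\bar\gamma_R).$$
The slopes of the concave majorant give the isotonic regression. As before, $D_\lambda$ is affine and nondecreasing in $\lambda$, and nonnegative within a level, so Lemma 3 holds unchanged. Identity (8) becomes
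$$D_\lambda=(\bar\gamma_L-\bar\gamma_R)(s\lambda-1)+\frac{\lambda}{|L|}(f_r-f_p)+\frac{\lambda}{|R|}(f_r-f_q),$$
so Lemma 5 holds with $\sigma=1/s$, where $1/0=\infty$. In Proposition 7 we minimize over $y$ along the line $s=1/\lambda$. In Case 1 of Lemma 8, the atom is free exactly when $G(1/\lambda)=0$, so $t_X(A)=1/s_0$. The rest of Lemma 8 and Proposition 9 are unchanged.

We run Algorithm 1 for the root of $\varphi(\lambda)=\tau$, where now
$$\varphi(\lambda)=\sum_{B\in P(\lambda)}|B|\,\bar\gamma_B\,(\bar z_B-\bar\gamma_B/\lambda)_+$$
is the norm of the proximal point. This function is continuous, runs from $0$ to $\|w\|_{\rm owl}$, and is strictly increasing where positive. The proximal point at the root is the projection.

Only the treatment of settled atoms changes. The terms with no kink in $(\lambda_{\rm lo},\lambda_{\rm hi})$ are summed into one affine function of $1/\lambda$, and the others are kept in a list. After each step 5, if the list is nonempty, we perform a second test at the median of its kinks $\bar\gamma_B/\bar z_B$ and shrink the interval again. This at least halves the list and preserves the decrease of $W(C)$. Once $C$ is empty, we continue with these tests alone. Each settled atom enters the list at most once, so the lengths of the list over all rounds sum to $O(d)$. At the end the equation is linear in $1/\lambda$.

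For the lower bound, let $x=\tau\mathbf 1/g$. The subdifferential of $\|\cdot\|_{\rm owl}$ at $x$ is $\Theta_\gamma$, so the normal cone of the ball at $x$ is generated by $\Theta_\gamma$. For $v\in K$, the projection of $x+v$ is therefore $x$ exactly when $v\in V$. The proof of Theorem 14 now applies. ∎

For distinct weights this proves the $\Omega(d\log d)$ bound suggested by Davis (2015). It improves on the running time in that paper whenever $E=o(d\log d)$.

### 6.2 Spectral Norms

Each permutahedral norm is a symmetric gauge function, so the corresponding matrix operators are obtained by applying the vector operators to the singular values (see McDonald et al., 2015, Section 5). In particular, Corollary 13 gives the unsquared proximity operator and the ball projection for the spectral box-norm, or cluster norm. The singular value decomposition dominates the cost here, and we claim no asymptotic saving for matrices.

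## 7. Conclusion

The multiplicities of $\gamma$ determine the cost of evaluating a permutahedral norm, its proximity operators and the projection onto its ball. For the box-norm and the $k$-support norm this cost is linear in the dimension. Our bounds count exact arithmetic operations. We have neither optimized the constants nor tested an implementation, and finding a practical algorithm with the same guarantee is a natural next step.

## Appendix A.

We first describe *one-sided runs*. Suppose that the input of an algorithm depends on a parameter $\eta$, and that all numbers it computes are rational functions of $\eta$ of bounded degree. We can carry these functions symbolically and decide each comparison for $\eta$ just above a given value, just below it, or near infinity. This costs a constant factor. Since there are finitely many comparisons, the result is valid throughout some one-sided neighborhood.

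We also use the planar search theorem of Megiddo (1984). Suppose that we are given $T$ lines, and an oracle which locates an unknown point relative to any query line. Then $O(1)$ queries and $O(T)$ further operations locate the point relative to a fixed positive fraction of the given lines. The next lemma is a routine application of that technique.

**Lemma 16.** *Let $G=\max_\beta\{a_\beta+\sum_{i\in H_\beta}(\ell_i)_+\}$ be specified by a total of $N$ affine functions $a_\beta,\ell_i$ on $\mathbb R^n$.*

1. *If $n=1$ and $G$ has a largest minimizer, it can be found in $O(N)$ time. If the coefficients are affine in a parameter, the algorithm admits one-sided runs.*
2. *If $n=2$ and $G$ is coercive, a minimizer can be found in $O(N)$ time.*

**Proof.** The *target* is the largest minimizer in part 1 and the set of minimizers in part 2. Pair up the indices $\beta$ with $H_\beta$ empty. The *tests* are the functions $\ell_i$ and the differences $a_\beta-a_{\beta'}$ of the pairs. There are at least $(N-1)/2$ tests.

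Suppose that a test is constant, or has a known strict sign on the target. We may then drop $\ell_i$, add it to $a_\beta$, or drop one member of the pair, according to the sign. This lowers $N$ by one and leaves $G$ unchanged near the target. The new function is convex, so it has the same target and satisfies the same hypothesis.

It therefore suffices, in $O(N)$ time, either to find a point of the target or to resolve a fixed fraction of the nonconstant tests. The costs then form a geometric series. The process must end by finding such a point, since a single affine function satisfies neither hypothesis.

For $n=1$, compute the one-sided derivatives of $G$ at the median of the zeros of the tests. They show whether the target is this point, or on which side it lies. In the latter case half of the tests are resolved. The algorithm only adds and subtracts affine functions, finds their zeros, and evaluates them at such zeros. Hence the degrees in a parameter stay bounded.

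For $n=2$, we construct an oracle. Choose affine coordinates $(\xi,\eta)$ in which the query line is $\eta=0$. The function $h(\eta)=\min_\xi G(\xi,\eta)$ is convex. Running part 1 at $\eta=0$, $0+$ and $0-$ gives a minimizer on the line and both one-sided derivatives of $h$ at zero. If $h'(0-)\le0\le h'(0+)$, we have a global minimizer. Otherwise the whole target lies in a known open half-plane.

Now apply Megiddo's theorem. If no query finds a minimizer, the answers are valid for every point of an open set containing the target. The signs deduced from them therefore hold on that set, and they are strict. ∎

The last lemma combines bisection with Newton's method, as Ye (1992) did for trust region problems.

**Lemma 17.** *Let $h(\nu)=\sum_{l=1}^Jc_l/(e_l+\nu)^2$ with $c_l,e_l>0$. Suppose that the root $\nu^*$ of $h(\nu)=\tau^2$ lies in a given positive interval whose endpoints have ratio $\kappa$. For $0<\varepsilon\le1/4$, a number $\nu$ with $|\ln(\nu/\nu^*)|\le\varepsilon$ can be found in $O(J\log\log(\kappa/\varepsilon))$ time.*

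**Proof.** Testing the geometric mean of the endpoints halves the logarithm of their ratio. After $O(\log\log4\kappa)$ steps we have $\nu_0\le\nu^*\le4\nu_0/3$.

Since $h$ is convex and decreasing, the Newton iterates $\nu_n$ starting from $\nu_0$ increase and stay at most $\nu^*$. Moreover, $h''$ is decreasing and $h''(\nu)\le3|h'(\nu)|/\nu$. By Taylor's formula, $\delta_n=3(\nu^*-\nu_n)/(2\nu_0)$ satisfies $\delta_{n+1}\le\delta_n^2$. As $\delta_0\le1/2$, a further $O(\log\log(1/\varepsilon))$ steps suffice. Each step costs $O(J)$. ∎
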